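# Policy Mirror Descent Takes Exponential Time under Every Step-Size Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy mirror descent (PMD), which includes natural policy gradient, solves a discounted Markov decision process in a number of iterations roughly proportional to the effective horizon $1/(1-\gamma)$. The cost of linear programming depends only on the logarithm of the horizon, and it has been open whether suitable step-sizes give PMD a similar guarantee. We show that they do not. For each $n$, we construct an instance with $2n+3$ states, $4n$ actions and polynomial bit size on which exact PMD loses a tenth of the whole value range for $2^{n-1}$ iterations. The same instance is hard for every sequence of step-sizes, even one tuned with full knowledge of the model, and for a class of mirror maps that contains the negative entropy, the Tsallis entropies of index below one, and the log-barrier. The previous lower bound for arbitrary step-sizes was linear in the number of states.

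## 1 Introduction

Many reinforcement learning algorithms alternate between evaluating a policy and moving it toward actions of higher value. Policy mirror descent (PMD) is the standard model of such methods [14, 18, 20]. It has two design choices: a mirror map, which sets the geometry of the update, and a step-size schedule. The negative entropy gives natural policy gradient (NPG) [11], and the limit of infinite step-sizes gives policy iteration (PI).

Much of the progress on PMD has come from better schedules. Constant step-sizes give sublinear rates [1]. Line search [4], adaptive step-sizes [9, 12] and geometrically increasing step-sizes [20] give linear rates. With a suitable rule, PMD is even strongly polynomial for a fixed discount factor $\gamma$ [10]. All these iteration bounds grow at least linearly with the horizon $H=1/(1-\gamma)$, which can be exponential in the length of the input. In contrast, linear programming solves Markov decision processes (MDPs) in polynomial time for all $\gamma$ [16]. Can some schedule make PMD do the same?

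Existing lower bounds leave this open. PI can take exponentially many iterations [5, 8], but those proofs follow one trajectory of deterministic policies and do not address finite steps. For arbitrary step-sizes, Johnson, Pike-Burke and Rebeschini [9] show that PMD cannot beat the rate $\gamma^t$ during roughly the first $|\mathcal S|/2$ iterations. They note that it is not known what holds afterwards. Their result is compatible with a well-tuned NPG solving every MDP in $O(|\mathcal S|)$ iterations.

In this work, we prove a lower bound of $2^{\Omega(|\mathcal S|)}$ iterations on a single MDP of polynomial bit size, simultaneously for all positive step-size sequences (Theorem 4.2). It holds from the uniform policy, with exact evaluation, and at constant relative accuracy. We consider mirror maps that keep the iterates inside the simplex and satisfy two mild conditions (Definition 2.1). For other geometries, such as the Euclidean one, the result applies to the dual averaging form of the algorithm.

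Our main tool is Lemma 4.1. We design states that inherit the regret of other states, and the lemma shows that such a state cannot adopt a certain profitable action until this regret is negligible. Small steps create little regret, but have to follow exponentially many oscillations. Large steps can jump over oscillations, but create regret that blocks further progress. The lemma handles both cases, and every mixture of them, without identifying the trajectory.

## 2 Preliminaries

Consider an MDP with finite state space $\mathcal S$, finite action space $\mathcal A$, transition kernel $P$, rewards $r(s,a)\in[0,1]$ and discount factor $\gamma\in(0,1)$. A policy $\pi$ assigns a distribution $\pi_s\in\Delta(\mathcal A)$ to each state. Its value functions solve
$$
Q^\pi(s,a)=r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)V^\pi(s'),\qquad V^\pi(s)=\langle\pi_s,Q^\pi_s\rangle ,
$$
where $Q^\pi_s=Q^\pi(s,\cdot)$. Values lie in $[0,H]$, and $V^\star$ denotes the optimal value function. For the $t$-th iterate $\pi^t$ we write $V^t$ and $Q^t$.

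### 2.1 Policy mirror descent

Let $h$ be a closed, strictly convex function on $\Delta(\mathcal A)$, finite and differentiable on the relative interior, with Bregman divergence $\mathcal D_h$. From a policy $\pi^0$ with full support, PMD iterates
$$
\pi^{t+1}_s=\operatorname*{argmax}_{p\in\Delta(\mathcal A)}\ \eta_t\langle Q^t_s,p\rangle-\mathcal D_h(p,\pi^t_s),\qquad s\in\mathcal S. \tag{1}
$$
We call $h$ *steep* if its gradient along the simplex diverges at the relative boundary. In that case the iterates stay in the relative interior, and $\nabla h(\pi^{t+1}_s)=\nabla h(\pi^t_s)+\eta_tQ^t_s$ up to a constant vector. Summing over iterations gives
$$
\pi^t_s=C_{\psi_s}\Big(\sum_{j<t}\eta_jQ^j_s\Big),\qquad C_\psi(z):=\operatorname*{argmax}_{p\in\Delta(\mathcal A)}\ \langle z,p\rangle-\psi(p), \tag{2}
$$
with regularizer $\psi_s=\mathcal D_h(\cdot,\pi^0_s)$. This is the dual averaging form [17]. It represents each iterate by a vector of scores, as a Bregman projected policy in the sense of [2]. We analyze (2), which is defined whether or not $h$ is steep.

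**Definition 2.1.** A proper, closed, strictly convex regularizer $\psi$ is *$\kappa$-regular* if, for every $z\in\mathbb R^{\mathcal A}$, the distribution $p=C_\psi(z)$ satisfies:

- **(R1)** $\max_b z_b-\langle z,p\rangle\le\kappa$;
- **(R2)** $p_a\ge1/\kappa$ whenever $z_a\ge\max_b z_b-1$.

Thus the policy nearly attains the best score, and it does not ignore actions that nearly tie for it. Multiplying all regularizers by a constant only rescales the step-sizes, so it is enough that a common positive multiple be regular. Let $m=|\mathcal A|$. The following examples are verified in Appendix B.

**Example 2.2 (Negative entropy).** NPG is $\kappa$-regular with $\kappa=e/\min_{s,a}\pi^0_s(a)$. For the uniform initial policy, $\kappa=em$.

**Example 2.3 (Log-barrier).** For $h(p)=-\sum_a\log p_a$ and the uniform initial policy, $\kappa=m+1$.

**Example 2.4 (Symmetric mirror maps).** Every continuous, strictly convex, permutation-invariant $h$ on $\Delta(\mathcal A)$ has a regular multiple, for the uniform initial policy. If $h$ is $\mu$-strongly convex in the Euclidean norm, one can take
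$$\kappa=\max\{2m,\ 32m^2(\max h-\min h)/\mu\}.$$
This is polynomial in $m$ for the Tsallis entropy $-\sum_ap_a^q$ with fixed $q\in(0,1)$.

## 3 The hard instance

We first show how to build an MDP whose advantages are prescribed affine functions of its own values. We then choose these functions.

### 3.1 Prescribing advantages

Fix $n\ge2$ and let $\epsilon=1/(16n)$. The state space consists of a set $\mathcal X$ of $2n$ *gates* and three further states: $\mathsf{hub}$, $\mathsf{goal}$ and $\mathsf{trap}$. The last two are absorbing. The reward is $1$ at $\mathsf{goal}$ and $0$ elsewhere.

A *payoff* is an affine function $f(v)=f_0+\sum_{y\in\mathcal X}f_yv_y$ on $\mathbb R^{\mathcal X}$ with $|f_0|\le1/8$ and $|f_y|\le\epsilon$. It defines a nonnegative measure of total mass at most $1/2$:
$$
q_f(y)=\epsilon+f_y\quad(y\in\mathcal X),\qquad q_f(\mathsf{hub})=\tfrac18-\sum_yf_y,\qquad q_f(\mathsf{goal})=\tfrac18+f_0 .
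$$
Give each action $a$ at each gate $x$ a payoff $f_{x,a}$ and a *speed* $\sigma_{x,a}\in(0,1]$. Set $\gamma=1-\frac12\min_{x,a}\sigma_{x,a}$. On states other than $\mathsf{trap}$, define
$$
\gamma P(\cdot\mid x,a)=(1-\sigma_{x,a})\mathbf 1_x+\sigma_{x,a}\,q_{f_{x,a}},\qquad \gamma P(\cdot\mid\mathsf{hub},a)=q_0, \tag{3}
$$
where $q_0$ is the measure of the zero payoff. Both right-hand sides have mass at most $\gamma$. The remaining probability goes to $\mathsf{trap}$.

**Lemma 3.1.** For a policy $\pi$, let $v_x=(1-\gamma)(V^\pi(x)-V^\pi(\mathsf{hub}))$. For every gate $x$ and action $a$, we have $|v_x|\le1/4$, $|f_{x,a}(v)|\le1/4$, and
$$
(1-\gamma)\big(Q^\pi(x,a)-V^\pi(x)\big)=\sigma_{x,a}\big(f_{x,a}(v)-v_x\big), \tag{4}
$$
$$
(1-\gamma)\big(V^\star(x)-V^\pi(x)\big)\ge f_{x,a}(v)-v_x . \tag{5}
$$

The proof is in Appendix C.1. By (4) and (5), a slow action can offer a large gain while showing a tiny advantage.

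### 3.2 Gates and probes

Fix an integer $\kappa\ge1$. For $0\le k\le n$, set
$$
K=2^{n-1},\qquad \alpha_k=\tfrac18(\epsilon/4)^{n-k},\qquad \delta=\frac{\alpha_0}{200\kappa^4K},
$$
$$
\beta_k=\delta^{n-k},\qquad w_k=\delta^{n+k},\qquad \lambda_k=\delta^{(2n+1)k}.
$$
Each *level* $k\in\{1,\dots,n\}$ has two gates, $(k,+)$ and $(k,-)$. The *inputs* are the following affine functions of $v$:
$$
u_n=\tfrac18,\qquad u_{k-1}=\epsilon\Big(\frac{\alpha_k}2-v_{(k,+)}-v_{(k,-)}\Big),\qquad u_{(k,\pm)}=\pm u_k . \tag{6}
$$
Every gate $y$ has two distinguished actions, $\mathsf{rest}$ and $\mathsf{commit}$. We call $(y,\mathsf{rest})$ and $(y,\mathsf{commit})$ its *items*. Let $\mathcal I_k$ contain the items of all gates below level $k$, together with a null item $\varnothing$.

**Definition 3.2.** The MDP $\mathcal M_{n,\kappa}$ is given by (3) with the following actions at each gate $x$ of level $k$. The last column defines the *signal* $g$ of each action, and we set $g(\varnothing)=0$.

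| Action $a$ | Speed | Payoff | Signal $g(x,a)$ |
|---|---|---|---|
| $\mathsf{rest}$ | $\lambda_k\beta_k$ | $0$ | $-\beta_kv_x$ |
| $\mathsf{commit}$ | $\lambda_kw_k$ | $u_x$ | $w_k(u_x-v_x)$ |
| probe of $i$, for each $i\in\mathcal I_k$ | $\lambda_k\beta_k/2$ | $g(i)/\beta_k$ | $\frac12\big(g(x,\mathsf{rest})+g(i)\big)$ |

Further probes of $\varnothing$ are added until the gate has $4n$ actions.

The probe payoffs satisfy the required bounds because $w_j\le\beta_j\le\delta\beta_k$ for $j<k$, and $\delta\le\epsilon$. The smallest speed is $\lambda_nw_n$, so $1-\gamma=\frac12\delta^{2n^2+3n}$. By Lemma 3.1, under every policy,
$$
(1-\gamma)\big(Q^\pi(x,a)-V^\pi(x)\big)=\lambda_k\,g(x,a),\qquad \sum_a\pi_x(a)\,g(x,a)=0, \tag{7}
$$
$$
|g(x,a)|\le\beta_k\le1,\qquad |g(x,\mathsf{commit})|\le w_k,\qquad |g(i)|\le\delta\beta_k\quad(i\in\mathcal I_k). \tag{8}
$$

**Remark 3.3.** If both gates of level $k$ choose the better of $\mathsf{rest}$ and $\mathsf{commit}$, then $v_{(k,+)}+v_{(k,-)}=|u_k|$, and (6) is a tent map. Repeated folding is a classical source of exponential behavior, as in the Klee–Minty cube [13] and in depth separations for neural networks [19].

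**Remark 3.4.** Hiding a large gain behind a small advantage, and distracting the algorithm with other actions, are ideas of Friedmann [6] and Fearnley [5]. Their distractions come from a chain of states that advances in step with the iterations. Our probes read the advantages at the lower levels directly, so they require no synchronization.

## 4 Theoretical analysis

Run (2) on $\mathcal M_{n,\kappa}$ with $\kappa$-regular regularizers. As the step-sizes are arbitrary, we rename $\eta_t/(1-\gamma)$ as $\eta_t$. Let $g_t$, $u^t$ and $v^t$ be the signals, inputs and relative values under $\pi^t$, and define
$$
\tau_t=\sum_{j<t}\eta_j,\qquad G_t=\sum_{j<t}\eta_jg_j,\qquad R_k(t)=\max_{i\in\mathcal I_k}G_t(i)\ \ge0 .
$$
The quantity $R_k(t)$ is the largest weighted regret of an item below level $k$. For $t\ge1$, we write $\bar v(t)=\tau_t^{-1}\sum_{j<t}\eta_jv^j$, and likewise $\bar u(t)$. The relations (6) also hold for these averages.

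Adding a constant to all scores does not change $C_\psi$. Hence (7) gives, for a gate $x$ of level $k$,
$$
\pi^t_x=C_{\psi_x}\big(\lambda_kG_t(x,\cdot)\big).
$$
We say that $x$ is *committed* at time $t$ if
$$G_t(x,\mathsf{commit})>G_t(x,a)+\frac1{2\lambda_k}\qquad\text{for all }a\ne\mathsf{commit}.$$
No gate is committed at time $0$. The next lemma restricts when a gate can become committed.

**Lemma 4.1.** Let $x$ be a gate of level $k$.

1. If $x$ is not committed at time $t$, then $|v^t_x|\le2\delta$.
2. Let $t_0\le t\le K$. Suppose that $G_{t_0}(x,\mathsf{rest})+R_k(t_0)\ge0$, and that $t$ is the first time from $t_0$ onwards at which $x$ is committed. Then
$$
R_k(t)\le R_k(t_0)+24\kappa^4K\,w_k\tau_t .
$$

The proof is in Appendix C.3. Since $w_k=\delta w_{k-1}$, the last term is small even on the scale of the slowest action at level $k-1$. In effect, a gate has to wait until the levels below it have been solved.

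### 4.1 Lower bound for arbitrary step-sizes

Let $x^\circ=(n,+)$.

**Theorem 4.2.** For integers $n\ge2$ and $\kappa\ge1$, the MDP $\mathcal M_{n,\kappa}$ has $2n+3$ states, $4n$ actions and rewards in $\{0,1\}$. Its discount factor and transition probabilities are rationals with $O(n^3\log n+n^2\log\kappa)$ bits each. For all $\kappa$-regular regularizers $(\psi_s)_{s\in\mathcal S}$ and all positive step-sizes $(\eta_t)_{t\ge0}$, the iterates (2) satisfy
$$
V^\star(x^\circ)-V^t(x^\circ)\ \ge\ \frac1{10(1-\gamma)}\qquad\text{for every }t<2^{n-1}.
$$
For steep mirror maps, these are the PMD iterates (1).

To our knowledge, this is the first superpolynomial lower bound for NPG, or for PMD with any other mirror map, that holds for all schedules. The MDP is fixed before the step-sizes are chosen. The theorem therefore covers geometric, adaptive and randomized rules, line search, and schedules optimized over the entire run.

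Poor coverage by the initial distribution does not explain the bound. Let $\rho$ be the equal mixture of the uniform distribution and the point mass at $x^\circ$. Every state distribution has density at most $2|\mathcal S|$ with respect to $\rho$, yet the gap averaged over $\rho$ is at least $H/20$.

**Intuition.** Suppose that every gate plays its highest-scoring action. The item that attains $R_k(t)$ is then being played at its own gate, so its current advantage is zero. A gate of level $k$ is attracted to the probe of that item by its past performance, and receives nothing for playing it. In this way the gate inherits the regret of the lower levels. Its $\mathsf{commit}$ action, whose advantage is tiny, takes the lead only once this regret is negligible relative to $\tau_t$. Committing then reverses the input of the level below, which has to be solved again.

**Proof idea.** We count the times at which the lower levels are solved on average. For $0\le k\le n-1$, call $t\ge1$ a *checkpoint of level $k$* if
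$$
R_{k+1}(t)\le\tfrac18w_k\alpha_k\tau_t\qquad\text{and}\qquad|\bar u_k(t)|\ge\alpha_k .
$$
Its *sign* is the sign of $\bar u_k(t)$. The full argument is in Appendix C and has three steps.

*Step 1.* Among the items that nearly attain $R_k(t)$, one has an almost nonpositive signal and one has an almost nonnegative signal. This gives Lemma 4.1.

*Step 2.* Lemma 4.1 and the fold (6) produce a new checkpoint between any two of opposite signs.

**Proposition 4.3.**

1. For $1\le k\le n-1$, every checkpoint of level $k$ is a negative checkpoint of level $k-1$.
2. Let $x=(k,\iota)$ be a gate. Let $t_0$ be either $0$ or a checkpoint of level $k$ with sign opposite to $\iota$. Let $t$ be the first time from $t_0$ onwards at which $x$ is committed, with $t=\infty$ if there is none. If $t\le K$, then $t>t_0$ and $t$ is a positive checkpoint of level $k-1$.
3. In the setting of part 2, if $t_1>t_0$ is a checkpoint of level $k$ with sign $\iota$, then $t<t_1$.

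*Step 3.* The number of checkpoints doubles from each level to the one below. Hence $x^\circ$ cannot be committed before time $2^{n-1}$, and until then (5) gives the stated gap.

### 4.2 Consequences for polynomial time

Taking $\kappa=16^n=2^{|\mathcal A|}$ gives one family of instances for all the standard choices. For large $n$ it covers NPG, the log-barrier and each fixed Tsallis entropy in Example 2.4, all started from the uniform policy.

**Corollary 4.4.** On $\mathcal M_{n,16^n}$, every run of (2) with $2^{|\mathcal A|}$-regular regularizers needs at least
$$
2^{(|\mathcal S|-5)/2}=\exp\Big(\Theta\big((\log H/\log\log H)^{1/3}\big)\Big)
$$
iterations to reach $\|V^\star-V^t\|_\infty<H/10$. In particular, no step-size rule gives these methods an iteration bound polynomial in the input length, or in $|\mathcal S|$, $|\mathcal A|$ and $\log H$.

*Proof.* Apply Theorem 4.2 with $|\mathcal S|=2n+3$ and $\log H=\Theta(n^3\log n)$. ∎

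## 5 Conclusion

We have shown that tuning the step-sizes cannot turn NPG, or PMD with any of the usual steep mirror maps, into a polynomial-time algorithm for MDPs.

The theorem does not cover state-dependent step-sizes or updates based on regularized $Q$-functions. It also does not cover update (1) with a non-steep mirror map, such as projected Q-ascent, because the projection discards part of the accumulated scores. Finally, our bound is superpolylogarithmic but subpolynomial in $H$. It remains open whether a bound of the form $\mathrm{poly}(|\mathcal S|,|\mathcal A|)\,H^{o(1)}$ is attainable.

# Appendix

## A Related work

**Lower bounds for PMD.** The closest result is Theorem 4.2 of Johnson et al. [9]. On an MDP with $2n+1$ states and a specially chosen initial policy, it shows that the error is at least $\gamma^t/2$ times the initial error for $t<n$, for all step-sizes. That bound is sharp in the horizon when there are many states, and it also applies to non-steep mirror maps. Ours is weaker as a function of the horizon, but lasts exponentially longer as a function of the number of states. Barua and Khodadadian [3] prove a lower bound for NPG with a constant step-size, on an instance that depends on the step-size and the iteration budget.

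**Lower bounds for other methods.** Fearnley [5] adapted Friedmann's construction for parity games [6] to PI, and Hollanders et al. [8] extended it to discounted MDPs. Li et al. [15] prove an exponential lower bound for softmax policy gradient with bounded step-sizes. That method scales its updates by state and action probabilities, which are the factors that NPG removes.

**Upper bounds.** The strongly polynomial bounds for PI [21] and PMD [10] treat $\gamma$ as fixed. Corollary 4.4 shows that, for the methods covered here, this restriction is needed even for an ordinary polynomial bound.

## B Regularity of specific mirror maps

Let $p=C_\psi(z)$. If $\psi$ is bounded, comparing $p$ with the point mass on a highest-scoring action gives
$$
\max_bz_b-\langle z,p\rangle\le\max\psi-\min\psi. \tag{9}
$$

**Example 2.2.** Here $\psi=\mathrm{KL}(\cdot\,\|\,\pi^0_s)$ has range $\log(1/\min_a\pi^0_s(a))$, which gives (R1). Since $p_a\propto\pi^0_s(a)e^{z_a}$, we have $p_a\ge\pi^0_s(a)e^{z_a-\max_bz_b}$, which gives (R2).

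**Example 2.3.** Let $b$ have the highest score. The optimality conditions read $z_b-z_a=1/p_a-1/p_b$. Thus $p_b\ge1/m$ and $\sum_ap_a(z_b-z_a)\le m$. If $z_b-z_a\le1$, then $1/p_a\le m+1$.

**Example 2.4.** The uniform distribution minimizes $h$, so $\psi=h-\min h$. By compactness and strict convexity,
$$
\omega:=\min_{\|q-q'\|_\infty\ge1/(2m)}\Big\{\frac{h(q)+h(q')}2-h\Big(\frac{q+q'}2\Big)\Big\}>0 .
$$
Under $\mu$-strong convexity, $\omega\ge\mu/(32m^2)$. Replace $h$ by $h/\omega$. Then (R1) follows from (9).

For (R2), suppose that $z_a\ge\max_bz_b-1$ and $p_a<1/(2m)$. Choose $c$ with $p_c\ge1/m$, and replace $p_a$ and $p_c$ by their average. By permutation invariance, this lowers the rescaled regularizer by at least $1$. It lowers $\langle z,p\rangle$ by $(z_c-z_a)(p_c-p_a)/2\le1/2$. This contradicts the optimality of $p$.

## C Deferred proofs

### C.1 Proof of Lemma 3.1

Write $\widetilde V=(1-\gamma)V^\pi$, so that $\widetilde V(\mathsf{goal})=1$ and $\widetilde V(\mathsf{trap})=0$. By (3), $\widetilde V(\mathsf{hub})=\langle q_0,\widetilde V\rangle$. Therefore every payoff $f$ satisfies
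$$
\langle q_f,\widetilde V\rangle=\widetilde V(\mathsf{hub})+f_0+\sum_yf_y\big(\widetilde V(y)-\widetilde V(\mathsf{hub})\big)=\widetilde V(\mathsf{hub})+f(v).
$$
For an action with speed $\sigma$ and payoff $f$, we have $(1-\gamma)Q^\pi(x,a)=(1-\sigma)\widetilde V(x)+\sigma\langle q_f,\widetilde V\rangle$. This proves (4).

Since $|v_y|\le1$, we have $|f(v)|\le1/8+2n\epsilon=1/4$. Averaging (4) under $\pi_x$ shows that $v_x$ is a weighted average of payoffs, so $|v_x|\le1/4$.

Finally, let $\widetilde V^\star=(1-\gamma)V^\star$. Bellman optimality gives $\widetilde V^\star(x)\ge(1-\sigma)\widetilde V^\star(x)+\sigma\langle q_f,\widetilde V^\star\rangle$. Hence $\widetilde V^\star(x)\ge\langle q_f,\widetilde V^\star\rangle\ge\langle q_f,\widetilde V\rangle$, which proves (5). ∎

### C.2 Scores and leading items

For a gate $x$ of level $k$, let $M_t(x)=\max_aG_t(x,a)$. Conditions (R1) and (R2) become
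$$
\sum_a\pi^t_x(a)\big(M_t(x)-G_t(x,a)\big)\le\kappa/\lambda_k, \tag{10}
$$
$$
G_t(x,a)\ge M_t(x)-1/\lambda_k\quad\Longrightarrow\quad\pi^t_x(a)\ge1/\kappa. \tag{11}
$$
The first claim below is the known fact that following the regularized leader has nonnegative regret [7].

**Lemma C.1.** Let $x$ be a gate of level $k$.

1. $M_t(x)\ge0$. If $x$ is committed at time $t$, then $\frac1{2\kappa\lambda_k}\le G_t(x,\mathsf{commit})\le w_k\tau_t$.
2. For $t\ge1$, $\bar v_x(t)\le\max\{\bar u_x(t),\delta\}$. If $\bar u_x(t)\le0$, then $G_t(x,\mathsf{rest})+R_k(t)\ge0$.

*Proof.* Let $\Phi(z)=\max_p\{\langle z,p\rangle-\psi_x(p)\}$. This function is nondecreasing in each coordinate and satisfies
$$
\Phi(z+c\mathbf 1)=\Phi(z)+c,\qquad \Phi(z')\ge\Phi(z)+\langle C_{\psi_x}(z),z'-z\rangle .
$$
Put $z_t=\lambda_kG_t(x,\cdot)$. By (7), $\langle\pi^t_x,z_{t+1}-z_t\rangle=0$, so $\Phi(z_t)$ is nondecreasing in $t$. Thus $\Phi(0)\le\Phi(z_t)\le\Phi(0)+\lambda_kM_t(x)$, and $M_t(x)\ge0$.

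Let $z'$ equal $0$ at $\mathsf{commit}$ and $-1/2$ elsewhere. By (R2),
$$\Phi(0)\ge\Phi(z')-\langle C_{\psi_x}(z'),z'\rangle\ge\Phi(z')+\frac1{2\kappa}.$$
If $x$ is committed, then $z_t\le z_t(\mathsf{commit})\mathbf 1+z'$. Hence $\Phi(0)\le\Phi(z_t)\le z_t(\mathsf{commit})+\Phi(0)-1/(2\kappa)$, which is the lower bound in part 1. The upper bound follows from (8).

For part 2, suppose first that $\bar v_x(t)>\bar u_x(t)$. Then $G_t(x,\mathsf{commit})<0$, so $\mathsf{rest}$ or a probe has a nonnegative score. In either case $G_t(x,\mathsf{rest})+R_k(t)\ge0$. By (8), this gives $\beta_k\tau_t\bar v_x(t)\le R_k(t)\le\delta\beta_k\tau_t$, and both claims hold.

If instead $\bar v_x(t)\le\bar u_x(t)$, the first claim is immediate. Moreover, $\bar u_x(t)\le0$ then implies $G_t(x,\mathsf{rest})\ge0$, which gives the second. ∎

Set $\theta=w_n=\delta^{2n}$, so that $\lambda_{k+1}=\delta\theta\lambda_k$.

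**Lemma C.2.** For all $t\ge0$ and $1\le k\le n$, there are items $i^-,i^+\in\mathcal I_k$ such that
$$
G_t(i^\pm)\ge R_k(t)-1/\lambda_k,\qquad g_t(i^-)\le\theta,\qquad g_t(i^+)\ge-\theta .
$$

*Proof.* Fix $t$ and use induction on $k$. For $k=1$, take the null item. Assume the claim for some $k<n$, and put $L=2\kappa/(\theta\lambda_k)$. Since $\delta\le1/(5\kappa)$,
$$
\frac1{\lambda_k}+2L\le\frac{5\kappa}{\theta\lambda_k}\le\frac1{\lambda_{k+1}} .
$$
If $R_{k+1}(t)\le R_k(t)+2L$, the items found for $k$ therefore also work for $k+1$.

Otherwise, $R_{k+1}(t)$ is attained by an item of a gate $x$ of level $k$. Every probe at $x$ has score at most
$$\tfrac12\big(R_{k+1}(t)+R_k(t)\big)<R_{k+1}(t)-L.$$
Hence $M_t(x)=R_{k+1}(t)$, and the set $\mathcal B$ of actions with score at least $M_t(x)-L$ is contained in $\{\mathsf{rest},\mathsf{commit}\}$.

By (10) and Markov's inequality, the actions outside $\mathcal B$ have total probability at most $\theta/2$. The signals at $x$ have mean zero and absolute value at most $1$. Their conditional mean on $\mathcal B$ thus lies in $[-\theta,\theta]$. The items in $\mathcal B$ with the smallest and the largest signal satisfy the claim. ∎

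### C.3 Proof of Lemma 4.1

Fix a time $j$ at which $x$ is not committed, and write $p=\pi^j_x$. For a probe $b$, let $i_b$ be the item it probes.

The highest-scoring action other than $\mathsf{commit}$ has score at least $M_j(x)-1/(2\lambda_k)$. By (11),
$$
Z:=2p(\mathsf{rest})+\sum_{b\text{ probe}}p(b)\ \in\ [1/\kappa,\,2].
$$
Substituting the probe signals into the second identity of (7) gives
$$
\beta_kv^j_x=-g_j(x,\mathsf{rest})=\sum_{b\text{ probe}}\frac{p(b)}Z\,g_j(i_b)+\frac{2p(\mathsf{commit})}Z\,g_j(x,\mathsf{commit}). \tag{12}
$$
By (8), the last term has absolute value at most $2\kappa w_k$. Hence $|v^j_x|\le\delta+2\kappa\delta^{2k}\le2\delta$, which proves part 1.

For part 2, write $Y_j=G_j(x,\mathsf{rest})$ and $\Delta_j=R_k(j+1)-R_k(j)$. Let $i^\pm$ be given by Lemma C.2 at time $j$. Since $R_k(j+1)\ge G_{j+1}(i^+)$,
$$
d_j:=\Delta_j+1/\lambda_k+\theta\eta_j\ \ge\ 0 .
$$
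The best probe has score $\frac12(Y_j+R_k(j))\le M_j(x)$. Consequently, every probe $b$ satisfies
$$
\eta_jg_j(i_b)\le\Delta_j+R_k(j)-G_j(i_b)\le d_j+2\big(M_j(x)-G_j(x,b)\big). \tag{13}
$$
We distinguish two cases, according to the highest-scoring action other than $\mathsf{commit}$.

*Case 1: it is $\mathsf{rest}$.* Then $p(\mathsf{rest})\ge1/\kappa$, so the weights $p(b)/Z$ in (12) sum to at most $1-1/\kappa$. We apply (13) to every probe.

*Case 2: it is a probe.* A probe $b^-$ of $i^-$ trails the best probe by at most $1/(2\lambda_k)$, and hence trails $M_j(x)$ by at most $1/\lambda_k$. By (11), $p(b^-)/Z\ge1/(2\kappa)$. For this probe we use $g_j(i^-)\le\theta$. We apply (13) to the others, whose weights sum to at most $1-1/(2\kappa)$.

In both cases, multiplying (12) by $\eta_j$ and using $d_j\ge0$, $Z\ge1/\kappa$ and (10), we obtain
$$
Y_j-Y_{j+1}\le\Big(1-\frac1{2\kappa}\Big)d_j+\frac{2\kappa^2}{\lambda_k}+(\theta+2\kappa w_k)\eta_j .
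$$
Since $\theta\le w_k$, it follows that
$$
Y_j-Y_{j+1}\le\Big(1-\frac1{2\kappa}\Big)\Delta_j+\frac{3\kappa^2}{\lambda_k}+4\kappa w_k\eta_j .
$$
Sum over the at most $K$ times $j=t_0,\dots,t-1$ and rearrange:
$$
\frac{R_k(t)-R_k(t_0)}{2\kappa}\le\big(Y_t+R_k(t)\big)-\big(Y_{t_0}+R_k(t_0)\big)+\frac{3\kappa^2K}{\lambda_k}+4\kappa w_k\tau_t .
$$
The second bracket is nonnegative by assumption. At time $t$, $\mathsf{commit}$ has a higher score than the best probe, so the first bracket is at most $2w_k\tau_t$. Lemma C.1(1) also gives $1/\lambda_k\le2\kappa w_k\tau_t$. The right-hand side is therefore at most
$$(2+6\kappa^3K+4\kappa)\,w_k\tau_t\le12\kappa^3Kw_k\tau_t.$$
Multiplying by $2\kappa$ completes the proof. ∎

### C.4 Proof of Proposition 4.3

*Part 1.* Let $t$ be a checkpoint of level $k$. Both items of each gate $y$ of level $k$ belong to $\mathcal I_{k+1}$. Since $w_k\le\beta_k$, the bound on $R_{k+1}(t)$ gives
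$$
\bar v_y(t)\ge\max\{0,\bar u_y(t)\}-\alpha_k/8 . \tag{14}
$$
Summing over the two gates,
$$\bar v_{(k,+)}(t)+\bar v_{(k,-)}(t)\ge|\bar u_k(t)|-\alpha_k/4\ge3\alpha_k/4.$$
By (6), $\bar u_{k-1}(t)\le-\epsilon\alpha_k/4=-\alpha_{k-1}$. Moreover,
$$
R_k(t)\le R_{k+1}(t)\le w_k\tau_t\le\tfrac18w_{k-1}\alpha_{k-1}\tau_t . \tag{15}
$$
So $t$ is a negative checkpoint of level $k-1$.

*A bound used in parts 2 and 3.* If $t_0\ge1$, then $\bar u_x(t_0)<0$. Lemma C.1(2) gives $\bar v_x(t_0)\le\delta$ and
$$
G_{t_0}(x,\mathsf{rest})+R_k(t_0)\ge0 . \tag{16}
$$
Inequality (16) also holds if $t_0=0$. By Lemma 4.1(1), $v^j_x\le2\delta$ for $t_0\le j<t$. Hence
$$
\bar v_x(t')\le2\delta\qquad\text{for every integer }t'\text{ with }\max\{t_0,1\}\le t'\le t . \tag{17}
$$

*Part 2.* We have $t\ge1$, since no gate is committed at time $0$. By (15), $R_k(t_0)\le w_k\tau_t$, and this is also true for $t_0=0$. Lemma 4.1(2) applies by (16) and gives
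$$
R_k(t)\le25\kappa^4Kw_k\tau_t=\tfrac18w_{k-1}\alpha_0\tau_t\le\tfrac18w_{k-1}\alpha_{k-1}\tau_t .
$$

It remains to bound $\bar u_{k-1}(t)$. As $x$ is committed, Lemma C.1(1) gives $G_t(x,\mathsf{commit})\ge0$ and $G_t(x,\mathsf{rest})\le G_t(x,\mathsf{commit})\le w_k\tau_t$. In terms of averages,
$$
\bar u_x(t)\ge\bar v_x(t)\ge-w_k/\beta_k\ge-\delta .
$$
Let $y$ be the other gate of level $k$. Then $\bar u_y(t)=-\bar u_x(t)\le\delta$, so $\bar v_y(t)\le\delta$ by Lemma C.1(2). Together with (17), this gives
$$\bar v_x(t)+\bar v_y(t)\le3\delta\le\alpha_k/4.$$
By (6), $\bar u_{k-1}(t)\ge\alpha_{k-1}$. Thus $t$ is a positive checkpoint of level $k-1$. It differs from $t_0$, which is either $0$ or, by part 1, a negative checkpoint of that level.

*Part 3.* By (14), $\bar v_x(t_1)\ge7\alpha_k/8>2\delta$. If $t_1\le t$, this contradicts (17). ∎

### C.5 Proof of Theorem 4.2

The numbers of states and actions are as stated. The number $1/\delta$ is an integer with $O(n\log n+\log\kappa)$ bits. The discount factor and each transition probability are obtained by a bounded number of arithmetic operations from $\epsilon$, the $\alpha_k$, and powers of $\delta$ with exponent $O(n^2)$. This gives the bound on the bit size.

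Suppose that $x^\circ$ is first committed at a time $t^\star<K$. We show by downward induction that, for each $k=n-1,\dots,0$, the interval $[1,t^\star]$ contains an increasing sequence of $2^{n-1-k}$ checkpoints of level $k$ with alternating signs.

For $k=n-1$, Proposition 4.3(2) with $x=x^\circ$ and $t_0=0$ shows that $t^\star$ is a checkpoint.

Let $t_1<\dots<t_N$ be such a sequence at a level $k\ge1$, and set $t_0=0$. By Proposition 4.3(1), each of $t_1,\dots,t_N$ is a negative checkpoint of level $k-1$. For each $l\in\{1,\dots,N\}$, apply parts 2 and 3, starting from $t_{l-1}$, to the gate of level $k$ whose sign is that of the checkpoint $t_l$. This gives a positive checkpoint of level $k-1$ strictly between $t_{l-1}$ and $t_l$. We obtain $2N$ checkpoints with alternating signs, which completes the induction.

At level $0$, there are $2^{n-1}=K$ distinct integers in $[1,t^\star]$, a contradiction. Hence $x^\circ$ is not committed at any time $t<K$, and Lemma 4.1(1) gives $v^t_{x^\circ}\le2\delta$. The action $\mathsf{commit}$ at $x^\circ$ has payoff $1/8$, so (5) yields
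$$
(1-\gamma)\big(V^\star(x^\circ)-V^t(x^\circ)\big)\ge\tfrac18-2\delta\ge\tfrac1{10}. \qquad ∎
$$
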